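# Multi-group Compatibility Without Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss is *multi-group compatible* if some predictor is always near-optimal on all groups at once. It is *multi-group learnable* if a predictor that competes with a benchmark class on every group can be found from few samples. Rothblum and Yona asked whether these notions differ, and stated that compatibility implies learnability for unambiguous losses with uniform convergence.

We separate the two notions. We construct a compatible, unambiguous loss with uniform convergence, for binary labels on the unit interval, that no measurable learner can learn with any number of samples. Two groups and two hypotheses suffice.

We then determine how much compatibility is needed on a domain of size $N$. For losses defined by $k$-tuples of examples that are compatible for collections of at most $K$ groups, the worst-case sample complexity at small constant accuracy is $\Theta_k(\log(N^k/K))$, for all $k\ge2$ and $2\le K\le N^k/(\log N)^{2k}$.

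## 1 Introduction

A predictor that is accurate for a population can serve some of its subgroups badly. Multi-group agnostic PAC learning [RY21] addresses this concern by giving each group its own benchmark. Given a loss $L$, a class $\mathcal H$ and a collection $\mathcal G$ of possibly overlapping groups, the learner must output one predictor whose loss on each $g\in\mathcal G$ is nearly as small as that of the best hypothesis for $g$.

When the loss is an average over individuals, this is always possible [BL19, TH22]. Many losses used in algorithmic fairness are not of this form. Individual fairness, for example, concerns pairs of individuals. Two groups may then want contradictory predictions on their intersection, and no solution need exist.

Rothblum and Yona [RY21] therefore distinguished *compatibility*, the existence of solutions, from *learnability*. They showed that a loss with uniform convergence is learnable if it is *$f$-proper*, meaning that it is always minimized by $x\mapsto f(x,\mathbb E[y\mid x])$. Their main theorem says that compatibility implies learnability for every loss that has uniform convergence and is *unambiguous*, meaning that a single individual has a unique best prediction. The resulting sample complexity does not depend on the domain. The argument uses compatibility for a very large collection, with one group per individual, even if the learner faces only two groups.

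### 1.1 Our contributions

We consider two ways in which one might hope to improve this theorem.

1. Does compatibility imply learnability for every loss with uniform convergence?
2. To learn a few groups, is it enough that solutions exist for collections of at most $K$ groups? How large must $K$ be?

Our answers are as follows.

1. **Compatibility does not imply learnability** (Theorem 4.1). Our counterexample is an average over pairs of examples, and its empirical loss converges at the usual rate. It is also unambiguous, so the main theorem of [RY21] needs a stronger hypothesis than the one stated. If non-measurable learners are allowed, the learnability of this loss is independent of ZFC.

2. **On finite domains there is a tight trade-off** (Theorems 4.2 and 4.3). For losses of degree $k\ge 2$ on $N$ individuals, compatibility for $K$ groups gives worst-case sample complexity $\Theta_k(\log(N^k/K))$, for $2\le K\le N^k/(\log N)^{2k}$. A domain-independent bound therefore requires $K=N^{k-o(1)}$, and $K=N^k$ suffices.

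For example, fix an integer $C\ge1$ and take the domain $\{0,1\}^d$. There is a loss of degree $C+1$ for which every collection of $2^{Cd}$ groups has a common optimal predictor. A proposed solution for two groups and two hypotheses can be checked with $O_C(1)$ samples. Finding one takes $\Omega_C(d)$ samples.

### 1.2 Related work

Lower bounds in multi-group learning have concerned rates for losses that are learnable. These include bounds for classification [BDH26, Oko26, SCGS26] and for multicalibration [CLNR26]. The impossibility results in [BL19] and [RY21, Proposition 3.1] exhibit instances that have no solution. We use a conflict of that kind as one component, but all our instances have solutions. We know of no earlier separation between compatibility and learnability.

The closest work in technique is that of Ben-David et al. [BHMSY19]. They showed that learning a finite set that carries most of a discrete distribution on $[0,1]$ is independent of ZFC. Hart [Har19] related this to a theorem of Kuratowski [Kur51] and ruled out Borel learners for their problem. From these works we borrow the task of naming a small set and the set-theoretic tools. Their problem has no good solution under an atomless distribution, whereas we need a task that is solvable under every distribution.

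Our upper bound adapts the pinning argument of [Mon08, RT12], in which conditioning on a few variables makes the others nearly independent. We truncate its entropy potential and combine it with an $\varepsilon$-net of groups.

**Discussion.** Our losses are built for the separation, and they use real-valued predictions to encode lists. They show what cannot follow from compatibility alone, and do not affect the learnability of $f$-proper losses. Our upper bound is information-theoretic. In the remaining range $N^k/(\log N)^{2k}<K<N^k$ it gives $O_k(\log\log N)$, and we do not prove a matching lower bound there.

**Organization.** Section 2 fixes the setting and Section 3 defines compatibility for boundedly many groups. Section 4 states the main results and outlines their proofs. The appendices contain the complete arguments.

## 2 Preliminaries

**Setup and notation.** An example is $z=(x,y)\in\mathcal X\times\{0,1\}$ and a predictor is a map $h:\mathcal X\to[0,1]$. We write $h^0,h^1$ for the constant predictors $0$ and $1$. For a distribution $D$ and a group $g\subseteq\mathcal X$ of mass $D(g)>0$, $D_g$ is $D$ conditioned on $x\in g$. For a function $w$ of $r$ examples, $D^r(w)$ is its expectation on $r$ independent draws from $D$. On uncountable domains, distributions, groups and predictors are Borel.

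### 2.1 Loss functions

A loss assigns a value $L_D(h)\in[0,1]$ to $D$ and the restriction of $h$ to the support of $D$. We put $L_D(\mathcal H)=\inf_{h\in\mathcal H}L_D(h)$, and write $L_S$ for the loss under the empirical distribution of a sample $S$.

Following [RY21], $\mathcal L$ is the class of losses with two properties:

- **Unambiguity.** If $D$ is supported on one individual $x$, exactly one value of $h(x)$ minimizes $L_D(h)$.
- **Uniform convergence.** For every $D$ and finite $\mathcal H$, a sample of size $\mathrm{poly}(1/\varepsilon,1/\delta,\log|\mathcal H|)$ satisfies $|L_S(h)-L_D(h)|\le\varepsilon$ for all $h\in\mathcal H$, with probability at least $1-\delta$.

**Definition 2.1 (Degree).** A loss has *degree $k$* if
$$L_D(h)=\varphi\big(D^k(u_h)\big),\qquad u_h(z_1,\dots,z_k)=u\big((x_i,y_i,h(x_i))_{i\le k}\big),$$
where $u$ takes values in $[0,1]$ and $\varphi:[0,1]\to[0,1]$ is non-decreasing and 1-Lipschitz. On uncountable domains $u$ must be Borel. The loss is *pairwise* if $k=2$ and $\varphi$ is the identity.

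Decomposable losses have degree 1. Convex combinations of individual fairness and accuracy are pairwise. The following standard estimate shows that a loss of degree $k$ has uniform convergence with $O(k^2\varepsilon^{-2}\log(2|\mathcal H|/\delta))$ samples, on any domain.

**Lemma 2.2.** Let $z_1,\dots,z_n$ be independent, let $\bar P$ be the average of their laws, and let $\hat Z$ be their empirical distribution. For every $[0,1]$-valued function $w$ of $r$ examples,
$$\Pr\big[\,|\hat Z^r(w)-\bar P^r(w)|>r^2/n+\zeta\,\big]\le2e^{-2n\zeta^2/r^2}.$$

*Proof.* Expand $\mathbb E\hat Z^r(w)$ and $\bar P^r(w)$ as averages over index tuples in $[n]^r$. The terms agree when the indices are distinct, which holds for all but an $r^2/n$ fraction of tuples. Changing one $z_i$ changes $\hat Z^r(w)$ by at most $r/n$. Apply McDiarmid's inequality. ∎

### 2.2 Learners

A learner knows $L$ and the finite collections $\mathcal G,\mathcal H$. It receives $m$ independent examples from $D$ and may be randomized.

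**Definition 2.3 (Learnability [RY21]).** An *$(\varepsilon,\delta,\gamma)$-learner* outputs, for every $D$ and with probability at least $1-\delta$, a predictor $h$ such that
$$L_{D_g}(h)\le L_{D_g}(\mathcal H)+\varepsilon\quad\text{for all }g\in\mathcal G\text{ with }D(g)\ge\gamma .$$
The loss is *learnable* if such learners always exist with $m=\mathrm{poly}(1/\varepsilon,1/\delta,1/\gamma,\log|\mathcal G|,\log|\mathcal H|)$.

We call $L_{D_g}(h)-L_{D_g}(\mathcal H)$ the *excess loss* on $g$. A learner is *measurable* if $h(x)$ is a Borel function of the sample, a random seed in $[0,1]$, and $x$. Our results on countable domains do not use this condition.

## 3 Compatibility with boundedly many groups

**Definition 3.1.** A loss is *$(K,\alpha)$-compatible* if, for every $D$ and every collection of at most $K$ groups of positive mass, some predictor $h$ satisfies
$$L_{D_g}(h)\le\inf_{h'}L_{D_g}(h')+\alpha\quad\text{for each group }g\text{ in the collection.}$$
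It is *$K$-compatible* if this holds for every $\alpha>0$. It is *compatible* if this holds for every $\alpha>0$ and all collections, finite or infinite.

The last notion is that of [RY21], whose definition quantifies over all benchmark classes. If unambiguity is supplemented by continuity, the number of groups hardly matters.

**Proposition 3.2.** Let $L$ be an unambiguous, $K$-compatible loss of degree $k$ on a finite domain, with $K\ge2$. Suppose each map $h\mapsto L_D(h)$ is lower semicontinuous. Then $L$ is $(K',4k/\sqrt{K-1})$-compatible for every $K'$.

The proof, in Appendix E, applies the singleton argument of [RY21, Lemma 4.3] to a sample. The proof in [RY21] omits the continuity hypothesis. It infers that $h(x)$ is the unique minimizer on $\{x\}$ from the fact that $h(x)$ is $\varepsilon$-optimal for arbitrarily small $\varepsilon$. However, $h$ depends on $\varepsilon$, and near-minimizers may behave quite differently from the minimizer on larger groups. Theorem 4.1 shows that this gap cannot be closed without a further assumption.

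## 4 Compatibility $\not\Rightarrow$ Learnability

In the lower bounds, $\mathcal H=\{h^0,h^1\}$ and $\mathcal G$ consists of two fixed groups.

**Theorem 4.1 (Separation).** There is a compatible pairwise loss $L\in\mathcal L$ on $\mathcal X=[0,1]$ with the following property. For every $m$ and every measurable learner using $m$ examples, there is a finitely supported $D$, giving both groups mass $2/3$, on which the learner has excess loss greater than $1/32$ on some group with probability at least $3/4$.

**Theorem 4.2 (Lower bound).** For every $k\ge2$ there is $c_k>0$ such that the following holds for all sufficiently large $N$ and all $2\le K\le N^k/(\log N)^{2k}$. There is a $K$-compatible loss of degree $k$ on a domain of size $N$ for which every $(2^{-k-7},\frac12,\frac23)$-learner needs at least $c_k\log(N^k/K)$ examples.

**Theorem 4.3 (Matching upper bound).** Let $L$ be a $(K,\alpha)$-compatible loss of degree $k$ on a domain of size $N$, and let $|\mathcal G|\le K$. For all $\varepsilon,\delta,\gamma\in(0,1)$ and finite $\mathcal H$, there is an $(\alpha+\varepsilon,\delta,\gamma)$-learner with sample size
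$$\mathrm{poly}\big(k,1/\varepsilon,1/\delta,1/\gamma,\log|\mathcal G|,\log|\mathcal H|\big)\cdot\log\big(2+N^k/K\big).$$

We also prove three consequences of these theorems and their constructions.

**Proposition 4.4.** If learners need not be measurable in the sample, the loss of Theorem 4.1 is learnable when $2^{\aleph_0}=\aleph_1$ and is not learnable when $2^{\aleph_0}>\aleph_\omega$. Hence, if ZFC is consistent, it does not decide whether this loss is learnable.

**Corollary 4.5.** For every finite $K\ge2$, there is a $K$-compatible loss of degree 2 on a countable domain that is not learnable, even for two groups and two hypotheses.

**Corollary 4.6.** Let $L$ be any $K$-compatible loss on a domain of size $N$. Suppose that $k$ examples suffice for uniform convergence on a single predictor, with error and failure probability $\varepsilon/10$. Then for $|\mathcal G|\le K$ there is an $(\varepsilon,\delta,\gamma)$-learner with the sample size of Theorem 4.3.

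Thus no loss with uniform convergence, of bounded degree or not, gives more than a logarithmic dependence on $N$.

### 4.1 Overview of Theorems 4.1 and 4.2

Both losses offer two kinds of predictions. Predicting bits is easy, but the two groups want different bits. Alternatively, the predictor can announce a *certificate*. A certificate that satisfies all groups always exists, but it cannot be found from a small sample.

The construction takes the following ingredients:

- a set $V$, an integer $k\ge2$, and a set of *critical* tuples in $V^k$;
- a set of certificates $\theta$, each of which has a weight $\omega(\theta)\in(0,1]$ and *covers* some tuples;
- a number $\beta\in(0,1]$.

A tuple *passes* $\theta$ if it is covered by $\theta$ or is not critical. Each prediction in $(0,1)$ names a certificate through a fixed surjection.

The domain is $\mathcal X=V\times\{0,1,*\}$, and we call the second coordinate the *tag*. Consider $k$ examples with $V$-components $v_i$, labels $y_i$ and predictions $a_i$. Their *reward* is
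$$
\begin{cases}
\frac\beta2\,\mathbf 1[a_1=y_2]&\text{if }a_1\in\{0,1\},\\[2pt]
\omega(a_1)\,\mathbf 1[a_1=\dots=a_k\text{ and }(v_1,\dots,v_k)\text{ passes }a_1]&\text{if }a_1\in(0,1).
\end{cases}
$$
Let $R_D(h)$ be the expected reward of $k$ independent examples, and define
$$L_D(h)=\max\{0,\beta-R_D(h)\}.\tag{1}$$
This loss has degree $k$, with $u$ equal to one minus the reward and $\varphi(s)=\max\{0,s-1+\beta\}$. The two groups are $g_b=V\times\{b,*\}$ for $b\in\{0,1\}$.

Call $q\in V^n$ a *clique* if $(q_{j_1},\dots,q_{j_k})$ is critical whenever the indices are distinct. The distribution $D^q$ picks a uniform index $i\in[n]$ and an independent uniform tag, and takes $q_i$ as the $V$-component. The label equals the tag if the tag is a bit, and is a fair coin otherwise. Both groups have mass $2/3$.

Consider the following experiment. Run the learner on $m$ examples from $D^q$ to obtain $h$, and draw one more individual $x_0$. Let $I$ be the set of indices used in these $m+1$ draws. Draw independent uniform $j_1,\dots,j_k\in[n]$. Define $\pi(q)$ as the probability that these indices are distinct and outside $I$, and that $h(x_0)$ names a certificate covering $(q_{j_1},\dots,q_{j_k})$.

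**Lemma 4.7 (Learning requires guessing).** Let $\kappa=(\beta/200)^2$ and let $q\in V^n$ be a clique. If $k(m+k)\le\kappa n$ and $\pi(q)\le\kappa$, then on $D^q$ the learner has excess loss greater than $\beta/32$ on some group with probability at least $3/4$.

For Theorem 4.1, an individual holds a sequence of real *keys*, and a certificate lists keys that distinct individuals share. Under every distribution, the keys shared by two independent individuals lie almost surely in one countable set. Yet a key shared by two unseen individuals cannot be guessed.

For Theorem 4.2, critical tuples are cliques in a random graph and certificates are lists of tuples. A diffuse distribution often produces non-critical tuples, while a concentrated one can be covered by a short list.

### 4.2 Overview of Theorem 4.3

By the minimax theorem, we may assume that $D$ is drawn from a known prior. The usual pinning argument would wait until a fresh batch looks independent given the examples seen so far. This takes time proportional to the available entropy, $\log N$.

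We instead stop charging for individuals whose predicted mass exceeds $1/M$, where $M\approx K^{1/k}$. The wait drops to $\log(N/M)$. The price is a set $B$ of at most $M$ individuals on which the marginal remains unknown.

Compatibility handles $B$. We build one model distribution in which each possible set $T\subseteq B$ of fresh individuals corresponds to a subgroup. The loss on this subgroup is determined by a polynomial of degree $k$ in the indicator of $T$. About $M^k$ subgroups therefore form a net for all of them, and a predictor that satisfies the net also satisfies most fresh batches.

## Appendix A. Proof of Lemma 4.7 (learning → guessing)

Write $D=D^q$. On $g_b$ the label is $b$ with probability $3/4$, so $L_{D_{g_b}}(h^b)=5\beta/8$. Fix a predictor $h$. We bound its two kinds of reward separately.

**Bits.** Choose $b\in\{0,1\}$ such that $h$ predicts $b$ on at most half of the mass with tag $*$. Then $P:=D_{g_b}(h=b)\le3/4$. Since $y_2$ is independent of $x_1$, the expected reward from bits on $g_b$ is at most
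$$\tfrac\beta2\big(\tfrac34P+\tfrac14(1-P)\big)\le\tfrac{5\beta}{16}.$$

**Certificates.** For $a\in(0,1)$, let $c_a$ be the probability that $a$ covers $(q_{j_1},\dots,q_{j_k})$ for independent uniform indices. Put $c_0=c_1=0$ and $c(h)=\mathbb E_{x\sim D}\,c_{h(x)}$. Let $P_a=D_{g_b}(h=a)$.

A tuple drawn from $D_{g_b}$ is non-critical with probability at most $k^2/n$. The probability that all $k$ predictions equal $a$ and that $a$ covers the tuple is at most $\min\{P_a^2,c_a\}\le P_a\sqrt{c_a}$. By Cauchy–Schwarz and $D(g_b)=2/3$, the expected reward from certificates is at most
$$\frac{k^2}{n}+\sum_aP_a\sqrt{c_a}\le\kappa+\sqrt{\tfrac32\,c(h)}.$$

Now let $h$ be the learner's output. In the experiment defining $\pi(q)$, the indices repeat or meet $I$ with probability at most $k(m+k)/n\le\kappa$. Hence $\mathbb E\,c(h)\le\kappa+\pi(q)\le2\kappa$, and $c(h)\le8\kappa$ with probability at least $3/4$.

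In that event certificates contribute at most $\kappa+\sqrt{12\kappa}\le5\sqrt\kappa=\beta/40$. The excess loss on $g_b$ is then at least
$$\beta-\frac{5\beta}{16}-\frac\beta{40}-\frac{5\beta}8=\frac{3\beta}{80}>\frac\beta{32}.\qquad∎$$

## Appendix B. Proofs of Theorem 4.1 and Proposition 4.4

### Proof of Theorem 4.1

Use (1) with $k=2$, $\beta=1$ and $V=[0,1]^{\mathbb N}$. The entries of $v\in V$ are its *keys*. A pair $(v,v')$ is critical if $v\ne v'$ and they have a common key.

An ordinary certificate is a pair $(C,\omega)\in[0,1]^{\mathbb N}\times(0,1)$. It has weight $\omega$, and it covers $(v,v')$ if every common key occurs in the list $C$. One further certificate $\theta_\star$ has weight 1 and covers nothing.

The set of certificates and $V\times\{0,1,*\}$ are uncountable standard Borel spaces. Identify them with $(0,1)$ and $[0,1]$, respectively, by Borel isomorphisms. The reward is Borel, and $L=1-R$ is pairwise. It has uniform convergence by Lemma 2.2.

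**Unambiguity.** The pair $(v,v)$ is never critical. On a distribution supported on one individual, a certificate $\theta$ therefore has loss $1-\omega(\theta)$, and a bit has loss at least $1/2$. The unique minimizer is $\theta_\star$.

**Compatibility.** Fix any Borel distribution $D$, and write $v(i)$ for the $i$-th key of $v$. The set
$$A=\{a:\Pr_D[v(i)=a]>0\text{ for some }i\}$$
is countable. For independent $v,v'$ and any $i,j$, conditioning on $v'$ shows that $\Pr[v(i)=v'(j)\notin A]=0$. Thus, almost surely, all common keys lie in $A$. This remains true under $D_g$ for every group of positive mass.

Let $C$ be a list containing $A$. For any $\alpha\in(0,1)$, the constant predictor $(C,1-\alpha)$ has loss $\alpha$ on all these groups simultaneously. It also has loss $\alpha$ on every distribution supported on one individual.

**Hardness.** Fix a measurable learner using $m$ examples, and take $n\ge2(m+2)/\kappa$. Draw independent uniform keys $w_{ij}=w_{ji}\in[0,1]$ for the unordered pairs $i\ne j$ in $[n]$. Let $q_i$ be the sequence of period $n-1$ that lists $(w_{ij})_{j\ne i}$. Almost surely the keys are distinct, and then $q$ is a clique.

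In the experiment defining $\pi(q)$, condition on all indices, tags and labels, and on the learner's seed. Suppose $j_1,j_2$ are distinct and outside $I$. Then $h(x_0)$ is a Borel function of the keys other than $w_{j_1j_2}$. To cover $(q_{j_1},q_{j_2})$, its countable list must contain the independent uniform variable $w_{j_1j_2}$. This has probability zero.

By Fubini's theorem, $\pi(q)=0$ for almost every $q$. Lemma 4.7 completes the proof. ∎

The weights serve only to make the loss unambiguous. If all weights are set to 1, the same proof gives an unlearnable loss for which some constant predictor always has loss exactly zero on every group.

### Proof of Proposition 4.4

**Suppose $2^{\aleph_0}=\aleph_1$.** Well-order $[0,1]$ by a relation $\preceq$ in which every element has countably many predecessors. Given a sample $S$, let $C_S$ list all reals that are $\preceq$ some key in $S$. This set is countable. Output the constant predictor $(C_S,1-\varepsilon/2)$.

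With $A$ as above, let $J(v)$ be the set of $a\in A$ that are $\preceq$ some key of $v$ lying in $A$. Since $A$ is countable, $J$ is a Borel map into $2^A$. Its values are totally ordered by inclusion.

Call $v$ *uncovered* if $J(v)$ strictly contains $J(v')$ for every $v'$ in $S$. By symmetry, the expected mass of uncovered individuals is at most $1/(m+1)$. Every other $v$ has all its keys from $A$ in $C_S$, so it forms a passing pair with almost every partner. For $m\ge2/(\varepsilon\gamma\delta)$, Markov's inequality bounds the uncovered mass by $\varepsilon\gamma/2$ with probability at least $1-\delta$. The loss on every group of mass at least $\gamma$ is then at most $\varepsilon$.

**Suppose $2^{\aleph_0}>\aleph_\omega$.** Fix any learner using $m$ examples. We assume only that, for fixed $S$ and $x$, the prediction $h(x)$ is a random variable. The set $F(S,x)$ of reals that occur with positive probability in the list named by $h(x)$ is then countable.

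Take $n$ as above and put $t=\binom n2$. For a set $U$ of $t-1$ reals, let $F(U)$ be the union of $F(S,x)$ over the finitely many $(S,x)$ whose $V$-components have period $n-1$ and entries in $U$.

We find $t$ reals, none of which lies in $F$ of the others, by the free-set argument of [Kur51]. Take disjoint sets $\Omega_1,\dots,\Omega_t\subseteq[0,1]$ with $|\Omega_i|=\aleph_i$. For $i=t,t-1,\dots,1$, choose $u_i\in\Omega_i$ outside all the sets
$$F(\{a_1,\dots,a_{i-1},u_{i+1},\dots,u_t\}),\qquad a_j\in\Omega_j .$$
This is possible because their union has size at most $\aleph_{i-1}$. Use $u_1,\dots,u_t$ as the keys $w_{ij}$. Then $\pi(q)=0$, and Lemma 4.7 applies.

Both assumptions on $2^{\aleph_0}$ are consistent with ZFC if ZFC is consistent, by the theorems of Gödel and Cohen. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.5

### Proof of Theorem 4.2

Let $N_0=\lfloor N/3\rfloor$ and $s=\lceil64\ln N_0\rceil$.

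**Claim C.1.** For large $N_0$ there is a simple graph on $N_0$ vertices such that:

1. for any two sets $A,A'$ of $s$ vertices, at most $\frac34s^2$ pairs in $A\times A'$ are adjacent;
2. every set of $j\le\frac14\log_2N_0$ vertices has between $N_02^{-j-1}$ and $N_02^{-j+1}$ common neighbors.

*Proof.* Include each edge independently with probability $1/2$. The count in item 1 is a combination of independent edge indicators, with coefficients at most 2 that sum to at most $s^2$. By Hoeffding's inequality it exceeds $\frac34s^2$ with probability at most $e^{-s^2/16}$. There are at most $N_0^{2s}\le e^{s^2/32}$ pairs of sets.

The count in item 2 has law $\mathrm{Bin}(N_0-j,2^{-j})$. By Chernoff's bound it leaves the stated range with probability $e^{-\Omega(N_0^{3/4})}$, and there are $N_0^{O(\log N_0)}$ sets. Both union bounds tend to zero. ∎

Let $V$ be the vertex set. A $k$-tuple is critical if its entries are pairwise adjacent. A certificate is a set of at most
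$$\Lambda=K(2s)^k$$
tuples. It covers its members and has weight 1. Use (1) with $\beta=2^{-k-2}$. To reach size exactly $N$, add at most two individuals with arbitrary $V$-components, outside both groups.

**$K$-compatibility.** Fix $D$ and at most $K$ groups of positive mass. For each group $g$, let $\lambda_g$ be the marginal of $D_g$ on $V$ and let $A_g=\{v:\lambda_g(v)>1/(2s)\}$. Since $|A_g|<2s$, the set $\theta=\bigcup_gA_g^k$ is a certificate.

If $\lambda_g(A_g)\ge1/2$, a tuple from $\lambda_g$ is covered with probability at least $2^{-k}$.

Otherwise, all its entries lie outside $A_g$ with probability at least $2^{-k}$. Conditioned on $V\setminus A_g$, the law $\lambda_g$ has atoms of mass at most $1/s$. Such a law is a mixture of uniform distributions on $s$-sets, since these are the extreme points of the set of such laws (as in [CG88]). By item 1, the first two entries are non-adjacent with conditional probability at least $1/4$.

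In both cases the tuple passes with probability at least $\beta$. The constant predictor $\theta$ therefore has loss zero on every group in the collection.

**Hardness.** Because $N^k/K\ge(\log N)^{2k}$, for large $N$ we have
$$\frac{N_0^k}{\Lambda}\ge\frac{N^k/K}{(O(\log N))^k}\ge(N^k/K)^{1/3}.$$
Put $n=\lfloor\frac1{4k}\log_2(N_0^k/\Lambda)\rfloor$. Then $n\le\frac14\log_2N_0$ and $n=\Omega_k(\log(N^k/K))$. In particular, $n$ tends to infinity with $N$, uniformly in $K$.

By item 2, an ordered clique of the graph on $i\le n$ vertices has between
$$\prod_{j=i}^{n-1}N_02^{-j-1}\qquad\text{and}\qquad\prod_{j=i}^{n-1}N_02^{-j+1}$$
extensions to an ordered clique on $n$ vertices. Choose $q$ uniformly among ordered cliques on $n$ vertices. Its law is invariant under permutations of the indices.

In the experiment defining $\pi(q)$, condition on all indices, tags, labels and coins, and on $(q_i)_{i\in I}$. This fixes $h(x_0)$. Suppose $j_1,\dots,j_k$ are distinct and outside $I$. Dividing the upper count for $i=|I|+k$ by the lower count for $i=|I|$ shows that each value of $(q_{j_1},\dots,q_{j_k})$ has conditional probability at most
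$$4^n(2^n/N_0)^k\le2^{2kn}/N_0^k .$$
Hence $\mathbb E_q\pi(q)\le\Lambda2^{2kn}/N_0^k\le2^{-2kn}$.

For large $N$, some $q$ thus has $\pi(q)\le\kappa$, and also $k^2\le\kappa n/2$. Lemma 4.7 then rules out every learner with $m\le\kappa n/(2k)$. Since $\beta/32=2^{-k-7}$, the theorem follows. ∎

### Proof of Corollary 4.5

Take $k=2$ and let $V$ be the disjoint union of the graphs above, over all large $N_0$. A certificate now consists of one list for each graph, of the size allowed for that graph. There are continuum many certificates, so $(0,1)$ can name them all.

Given $K$ groups, choose the list for each graph as above, using the marginals conditioned on that graph. A pair from different graphs always passes. A pair within one graph passes with conditional probability at least $\beta$. So the loss is $K$-compatible. For any $m$, the hardness argument inside a sufficiently large graph rules out all learners using $m$ examples. ∎

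## Appendix D. Proofs of Theorem 4.3 and Corollary 4.6

We use two published facts.

- **[WD81]** If $\mathcal V$ is a vector space of real functions of dimension at most $d$, and $\tau$ is a fixed function, then the sets $\{f>\tau\}$ for $f\in\mathcal V$ have VC dimension at most $d$.
- **[HW87]** There is an absolute constant $C$ with the following property. For every set system of VC dimension at most $d$ (where $d\ge1$) on a finite probability space, and every $\lambda\in(0,1)$, some set of at most $Cd/\lambda^2$ points meets every member of probability greater than $\lambda$.

Set
$$\zeta=\frac{\varepsilon\gamma}{14},\qquad r=\Big\lceil\frac{2k}{\gamma\zeta}\Big\rceil,\qquad n=\Big\lceil\frac{20r^2}{\zeta^2\delta}\ln\frac{20|\mathcal G|(|\mathcal H|+2)}{\delta}\Big\rceil,\qquad\eta=\frac\delta{20n^2},$$
$$M=\max\Big\{1,\ \frac12\Big(\frac{K\delta^2}{100C|\mathcal G|^3}\Big)^{1/k}\Big\},\qquad m=\big\lceil400\,n\eta^{-3}\big(3+\ln(1+N/M)\big)\big\rceil .$$
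Since $\ln(1+N/M)=O(\log(2+N^k/K)+\log(2|\mathcal G|/\delta))$, this $m$ has the required size.

In D.1–D.3, $D$ is drawn from a known, finitely supported prior and $z_1,z_2,\dots$ are independent draws from $D$. We obtain excess loss at most $\alpha+\varepsilon$ with probability at least $1-\delta/2$. In D.4 we remove the prior.

### D.1 Truncated pinning

Given $z_1,\dots,z_s$, let $\mu_s$ be the conditional law of $x_{s+1}$. Let $p_s(x)$ be the conditional probability that $y_{s+1}=1$ given also $x_{s+1}=x$, with $p_s(x)=0$ if $\mu_s(x)=0$. We write $\mu\otimes p$ for the law that draws $x\sim\mu$ and then $y\sim\mathrm{Ber}(p(x))$. Both $\mu_s(x)$ and $\mu_s(x)p_s(x)$ are martingales, since they are posterior means.

**Lemma D.1.** There is a deterministic time $t\le m$ such that, with $B=\{x:1/M<\mu_t(x)\le\eta\}$, every $s\in[t,t+n]$ satisfies
$$\mathbb E\Big[\sum_{x\notin B}|\mu_s(x)-\mu_t(x)|+\sum_x\mu_s(x)|p_s(x)-p_t(x)|+\|\mu_s-\mu_t\|_\infty\Big]\le\eta.\tag{2}$$

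*Proof.* Let $a=1/M$ and define
$$\psi(v)=-v\ln(1+a/v)-a\ln(1+v/a),\qquad\psi(0)=0 .$$
Then $\psi''(v)=a/(v(v+a))>0$. Consider the potential
$$\Phi_s=\sum_x\psi(\mu_s(x))+\sum_x\mu_s(x)^2+\sum_x\mu_s(x)p_s(x)^2 .$$
By Jensen's inequality and $a\ln(1+v/a)\le v$, the first sum lies in $[-1-\ln(1+N/M),0]$. So $\Phi_s$ lies in an interval of length $3+\ln(1+N/M)$.

For $v>0$ let $b(v',v)=\psi(v')-\psi(v)-\psi'(v)(v'-v)\ge0$, and put $b(0,0)=0$. For $s\ge t$, note that $\mu_t(x)=0$ implies $\mu_s(x)=0$. The martingale property gives
$$\mathbb E[\Phi_s-\Phi_t]=\mathbb E\sum_xb(\mu_s(x),\mu_t(x))+\mathbb E\|\mu_s-\mu_t\|_2^2+\mathbb E\sum_x\mu_s(x)(p_s(x)-p_t(x))^2 .\tag{3}$$
Thus $\mathbb E\Phi_s$ is non-decreasing. Put $\Delta=\eta^3/400$. By the pigeonhole principle, some multiple $t\le m$ of $n$ has $\mathbb E[\Phi_{t+n}-\Phi_t]\le\Delta$. For $s\in[t,t+n]$, each term on the right of (3) is then at most $\Delta$.

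Suppose $0<v\le a$. On $(0,2v]$ we have $\psi''\ge1/(6v)$, so $b(v',v)\ge(v'-v)^2/(12v)$ for $0\le v'\le2v$. Convexity then gives $b(v',v)\ge(v'-v)/12$ for $v'\ge2v$. In both cases,
$$|v'-v|\le\sqrt{12\,v\,b(v',v)}+12\,b(v',v).$$

By Cauchy–Schwarz, points with $\mu_t(x)\le1/M$ contribute at most $\sqrt{12\Delta}+12\Delta$ to the first term of (2). There are at most $1/\eta$ points with $\mu_t(x)>\eta$, so they contribute at most $\sqrt{\Delta/\eta}$. The other two terms of (2) are each at most $\sqrt\Delta$. The total is at most $20\sqrt{\Delta/\eta}=\eta$. ∎

### D.2 The learner

The learner reads the history $F=(z_1,\dots,z_t)$, which determines $\mu_t$, $p_t$ and $B$. It forms a model $\tilde D$ with labels drawn according to $p_t$. The marginal of $\tilde D$ is proportional to $\mu_t(x)$ for $x\notin B$ and to $1/n$ for $x\in B$.

For $T\subseteq B$, let $P_T$ be $\tilde D$ conditioned on $(\mathcal X\setminus B)\cup T$, when this set has positive mass. Put
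$$g^T=g\cap\big((\mathcal X\setminus B)\cup T\big),\qquad\text{so that}\qquad(P_T)_g=\tilde D_{g^T}.$$
Call $T$ *bad* for $(g,h)$ if $\tilde D(g^T)>0$ and $L_{\tilde D_{g^T}}(h)>\inf_{h'}L_{\tilde D_{g^T}}(h')+\alpha$.

Let $Z=(z_{t+1},\dots,z_{t+n})$, and let $T(Z)$ be the set of individuals of $B$ that occur in $Z$. The learner does not see $Z$, but it knows the law of $T(Z)$ given $F$.

**Lemma D.2.** For every $F$ there is a predictor $\hat h$ such that
$$\Pr\big[T(Z)\text{ is bad for }(g,\hat h)\text{ for some }g\in\mathcal G\ \big|\ F\big]\le\delta/10 .$$

*Proof.* If $B$ is empty, apply $(K,\alpha)$-compatibility to $\tilde D$ and the groups of $\mathcal G$ that have positive mass under it. Otherwise $M>1$ and $|B|<M$. Fix $g$ and define
$$Q_h(T)=\tilde D^k\big(u_h\cdot\mathbf 1[x_1,\dots,x_k\in g^T]\big).$$
This is a polynomial of degree at most $k$ in the indicator vector of $T$. All the $Q_h$ therefore lie in a space of dimension at most $(|B|+1)^k\le(2M)^k$.

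Since $\varphi$ is continuous and non-decreasing, $T$ is bad for $(g,h)$ exactly when $Q_h(T)>\tau(T)$, where
$$\tau(T)=\tilde D(g^T)^k\cdot\max\big\{s\in[0,1]:\varphi(s)\le\inf_{h'}L_{\tilde D_{g^T}}(h')+\alpha\big\},$$
and $\tau(T)=0$ if $\tilde D(g^T)=0$. The function $\tau$ does not depend on $h$.

Apply the two facts above with $\lambda=\delta/(10|\mathcal G|)$. We obtain a family $\mathcal N_g$ of at most $C(2M)^k/\lambda^2=K/|\mathcal G|$ subsets of $B$ with the following property. If no member of $\mathcal N_g$ is bad for $(g,h)$, then $T(Z)$ is bad for $(g,h)$ with conditional probability at most $\lambda$.

There are at most $K$ groups $g^T$ with $g\in\mathcal G$ and $T\in\mathcal N_g$. Apply $(K,\alpha)$-compatibility under $\tilde D$ to those of positive mass, and let $\hat h$ be the resulting predictor. A union bound over $g$ finishes the proof. ∎

The learner outputs $\hat h$.

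### D.3 From the model to the true distribution

We define test functions of $r$ examples. Let $w_g=\mathbf 1[x_1\in g]$. Let $w_{g,h}$ be $u_h$ applied to the first $k$ examples that lie in $g$, or zero if there are fewer than $k$. If $P(g)\ge\gamma/2$, the expected wait for $k$ such examples is at most $2k/\gamma\le\zeta r$. By Markov's inequality,
$$|P^r(w_{g,h})-P_g^k(u_h)|\le\zeta.\tag{4}$$

Let $\mathcal W$ consist of all $w_g$ and $w_{g,h}$ with $g\in\mathcal G$ and $h\in\mathcal H\cup\{\hat h\}$. It is determined by $F$ and has at most $|\mathcal G|(|\mathcal H|+2)$ members. By Lemma 2.2 and the choice of $n$, any $n$ independent examples with average law $\bar P$ satisfy
$$|\hat Z^r(w)-\bar P^r(w)|\le2\zeta\quad\text{for all }w\in\mathcal W\tag{5}$$
with probability at least $1-\delta/10$.

**Lemma D.3.** With probability at least $1-3\delta/10$, the distribution $P_{T(Z)}$ is defined and
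$$|\hat Z^r(w)-P_{T(Z)}^r(w)|\le3\zeta\quad\text{for all }w\in\mathcal W.\tag{6}$$

*Proof.* **Resampling.** Define a random map $\Gamma$ on examples. It keeps $x$ if $x\in B$, and otherwise replaces $x$ by a draw from $\mu_t(\cdot\mid\mathcal X\setminus B)$. It then draws a new label according to $p_t$. If $\mu_t(B)=1$, the second case almost surely does not arise. Let $Z'$ result from applying $\Gamma$ independently to each coordinate of $Z$. Note that $T(Z')=T(Z)$.

Let $s=t+n-1$. Given $F$ and the other coordinates, the last coordinate of $Z$ has law $\mu_s\otimes p_s$. The map $\Gamma$ changes this law to $\mu'\otimes p_t$, where $\mu'$ equals $\mu_s$ on $B$ and is proportional to $\mu_t$ off $B$. The total variation distance between the two laws is at most
$$\sum_x\mu_s(x)|p_s(x)-p_t(x)|+\sum_{x\notin B}|\mu_s(x)-\mu_t(x)| .$$
By (2), resampling the last coordinate changes the law of $(F,Z)$ by at most $\eta$. By exchangeability, the same holds for each coordinate. Random maps do not increase total variation, so the triangle inequality gives
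$$d_{\mathrm{TV}}\big((F,Z),(F,Z')\big)\le n\eta.\tag{7}$$

**Repetitions.** By (2) and the definition of $B$,
$$\Pr[x_{t+1}=x_{t+2}\in B]=\mathbb E\big[\mathbf 1[x_{t+1}\in B]\,\mu_{t+1}(x_{t+1})\big]\le2\eta .$$
So some individual of $B$ occurs twice in $Z$ with probability at most $n^2\eta$.

**The mass of $B$.** Let $\xi=\frac1n\sum_{i=1}^n(\mathbf 1[x_{t+i}\in B]-\mu_t(B))$. By exchangeability, the expected product of two different summands is
$$\mathbb E\big[(\mathbf 1[x_{t+1}\in B]-\mu_t(B))(\mu_{t+1}(B)-\mu_t(B))\big]\le\eta,$$
where we applied (2) to the complement of $B$. Hence $\mathbb E\xi^2\le1/n+\eta\le2/n$, and $\Pr[|\xi|>\zeta/r]\le\delta/10$.

**Conclusion.** Condition on $(F,Z)$ with no repetition in $B$ and $|\xi|\le\zeta/r$. Write $T=T(Z)$. The coordinates of $Z'$ are independent, with average law
$$\bar P=\Big(\tfrac1n\mathbf 1_T+\big(1-\tfrac{|T|}n\big)\mu_t(\cdot\mid\mathcal X\setminus B)\Big)\otimes p_t .$$
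The measure $(\frac1n\mathbf 1_T+\mu_t\mathbf 1_{\mathcal X\setminus B})\otimes p_t$ has total mass $1+\xi>0$, and its normalization is $P_T$. It is at $\ell_1$-distance $|\xi|$ from both $\bar P$ and $P_T$. Thus $d_{\mathrm{TV}}(\bar P,P_T)\le\zeta/r$, which gives $|\bar P^r(w)-P_T^r(w)|\le\zeta$ for all $w\in\mathcal W$.

By (5), $Z'$ satisfies (6) except with conditional probability $\delta/10$. Removing the conditioning and using (7), $Z$ fails (6) with probability at most $n\eta+n^2\eta+2\delta/10\le3\delta/10$. ∎

Given $F$ and $D$, the batch $Z$ consists of independent draws from $D$. So (5) holds with $\bar P=D$, except with probability $\delta/10$. Combine this with Lemmas D.2 and D.3. With probability at least $1-\delta/2$, the set $T=T(Z)$ is bad for no $(g,\hat h)$, and
$$|D^r(w)-P_T^r(w)|\le5\zeta\quad\text{for all }w\in\mathcal W .$$

Suppose this happens and $D(g)\ge\gamma$. The test $w_g$ gives $P_T(g)\ge\gamma/2$. By (4) and the Lipschitz property of $\varphi$, the losses under $D_g$ and $(P_T)_g$ differ by at most $7\zeta$ for every predictor in $\mathcal H\cup\{\hat h\}$. So for every $h\in\mathcal H$,
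$$L_{D_g}(\hat h)\le L_{(P_T)_g}(\hat h)+7\zeta\le L_{(P_T)_g}(h)+\alpha+7\zeta\le L_{D_g}(h)+\alpha+\varepsilon .$$

### D.4 Removing the prior

The set of distributions on a finite domain is totally bounded. We can therefore choose a finite set $\mathcal P$ such that every $D$ has some $D'\in\mathcal P$ with the same groups of mass at least $\gamma$ and with
$$d_{\mathrm{TV}}(D,D')\le\min\{\delta/(2m),\ \varepsilon\gamma/(4k)\}.$$
For these groups $d_{\mathrm{TV}}(D_g,D'_g)\le\varepsilon/(2k)$, so all losses under $D_g$ and $D'_g$ differ by at most $\varepsilon/2$.

Consider the game in which one player chooses $D'\in\mathcal P$ and the other chooses a map from $m$-samples to predictors. The payoff is the probability that the excess loss is at most $\alpha+\varepsilon$ on all groups of mass at least $\gamma$. A predictor matters only through the subset of $\mathcal P$ on which it succeeds, so the game is finite.

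By D.1–D.3, every prior has a response with payoff at least $1-\delta/2$. By the minimax theorem, one randomized learner achieves this payoff for all $D'\in\mathcal P$. On an arbitrary $D$, it has excess loss at most $\alpha+2\varepsilon$ with probability at least $1-\delta$. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 4.3. ∎

### Proof of Corollary 4.6

Let $\varepsilon'=\varepsilon/10$ and $L'_D(h)=\mathbb E_{S\sim D^k}L_S(h)$. Since $L_S(h)$ depends only on $S$ and the predictions on $S$, the loss $L'$ has degree $k$. Uniform convergence gives $|L'_D(h)-L_D(h)|\le2\varepsilon'$ for all $D$ and $h$. So $L'$ is $(K,5\varepsilon')$-compatible. Theorem 4.3 gives excess loss at most $6\varepsilon'$ for $L'$, and hence at most $10\varepsilon'$ for $L$. ∎

## Appendix E. Proof of Proposition 3.2

Let $f(x,p)$ be the unique best prediction for the individual $x$ with label $\mathrm{Ber}(p)$. Put $h_D(x)=f(x,\mathbb E_D[y\mid x])$ on the support of $D$, and let $n=K-1$.

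First let $D'$ be supported on at most $n$ individuals. Apply $K$-compatibility to the singletons and the whole support, with $\alpha\to0$, and pass to a convergent subsequence in $[0,1]^{\mathcal X}$. By lower semicontinuity, the limit is optimal on all these groups. By unambiguity, it equals $h_{D'}$ on the support. So $h_{D'}$ minimizes $L_{D'}$.

Now fix any $D$ and any predictor $h'$. Draw $n$ individuals from $D$. Let $D'$ have their empirical marginal and the conditional label laws of $D$. Apply Lemma 2.2, with $\zeta=k/\sqrt n$, to the conditional expectation of $u_h$ given $x_1,\dots,x_k$, for $h\in\{h_D,h'\}$. Since $4e^{-2}<1$, some draw satisfies
$$|L_{D'}(h)-L_D(h)|\le k^2/n+k/\sqrt n$$
for both predictors.

The predictor $h_D$ agrees with $h_{D'}$ on the support of $D'$, so it minimizes $L_{D'}$. Therefore
$$L_D(h_D)-L_D(h')\le\min\{1,\ 2k^2/n+2k/\sqrt n\}\le4k/\sqrt n .$$
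Finally, $h_D$ agrees with $h_{D_g}$ on the support of $D_g$ for every group $g$ of positive mass. The same bound thus holds for $h_D$ on all such groups at once. ∎
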